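# A mixed-integer approximation scheme with line margins for robust power grid operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust operation of DC power grids with uncertain, curtailable renewables and mixed-integer adjustments. The uncertainty set is a product over periods, and $U$ bounds the total uncertain capacity in a period. We prove that $2^{O(1/\varepsilon^2)}$ scenarios per period suffice if line limits may be exceeded by $\varepsilon U$, with a proportional additive error in the cost. This number does not depend on the grid, the number of renewables or the number of integer variables. For scenario lists chosen independently of the storages, demands and line limits, the exponent is optimal up to logarithmic factors, whereas convex adjustments need only $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ scenarios to certify feasibility in one period. For fleets of small storages with total power at most $U$ that can change schedules within a bounded time, we obtain a single-level mixed-integer program whose size is linear in the horizon for fixed $\varepsilon$. If schedules can be changed without foresight, this also holds for the multistage problem.

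## 1. Introduction

Adjustable robust optimization (ARO) [BGGN04] has three levels: a plan is fixed, an adversary selects a scenario, and the plan is adjusted. In power systems the adjustments include discrete decisions, such as whether a storage charges or discharges. With right-hand side uncertainty and mixed-integer adjustments, ARO is $\Sigma_3^p$-hard [GLW22]. An exact single-level mixed-integer program (MIP) of polynomial size is therefore not to be expected in general.

Kronqvist, Li and Rolfes [KLR23] proposed a single-level approximation for *weakly connected* problems and applied it to smart converters, which can curtail renewables. They fix the binary adjustments in advance and relax the adversary by McCormick envelopes. Their approach needs bounds on dual variables and is intended for few uncertain coefficients. Its error cannot be made arbitrarily small, see Remark 1.

The usual way to gain accuracy is to prepare several adjustments, by finite adaptability [BC10, KMM23] or by column-and-constraint generation [ZZ13]. An exact solution may need every integer adjustment [HKW15], and the general bounds in [Kur24] can be exponential in the dimension of the uncertainty. For multistage problems with storages, one either restricts the policy to be affine [LS17] or uses dual dynamic programming, whose complexity bounds are exponential in the dimension of the state [ZS22].

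We show that neither dimension has to enter the number of scenarios in the smart converter problem of [KLR23]. What matters is the ratio $\varepsilon$ between a margin on the line limits and the total uncertain power $U$. For uncertainty sets that are products over periods, we prove the following.

1. On every DC grid, $2^{O(1/\varepsilon^2)}$ scenarios per period suffice for margin $\varepsilon U$ and a proportional additive cost error (Corollary 1). All device constraints hold exactly, and no dual bounds are needed.
2. Suppose that the storages are small, have total power at most $U$, and can change schedules within $\tau$ periods. Then $2^{O(\tau/\varepsilon^4)}$ copies of the deterministic model suffice for any horizon (Theorem 3). If the changes need no foresight, this covers the multistage problem.
3. For lists that do not depend on the storages, demands and limits, the exponent $1/\varepsilon^2$ is optimal up to logarithms (Theorem 4). It is caused by integrality: with convex adjustments, the exponent for feasibility in one period is at most of order $\varepsilon^{-1}\log\varepsilon^{-1}$ (Theorem 5).

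To our knowledge, these are the first guarantees of this kind for robust dispatch with integer adjustments. If every line limit is at least $U/k$, margin $\varepsilon U$ is an overload by a factor of at most $1+k\varepsilon$. The results say little about lines that are much smaller than $\varepsilon U$, and the constants are too large for direct enumeration.

Section 2 develops the approximation for a general class of problems, and Section 3 applies it to power grids. Section 4 treats long horizons. Section 5 contains the lower bound and the comparison with convex adjustments.

## 2. A MIP approximation for problems with uncertain capacities

Let $x\in\mathcal X$ be the first-level decision. In each period $t=1,\dots,T$, the adversary chooses capacities $h^t$ from a nonempty compact set $\Omega_t\subseteq\mathbb R^n_{\ge0}$. We write $\Omega=\Omega_1\times\dots\times\Omega_T$. The third level chooses the used capacities $r^t$ and further adjustments $y\in\mathcal Y(x)$. The sets $\mathcal X$ and $\mathcal Y(x)$ are given by mixed-integer linear constraints.

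For a margin $\gamma$, consider the constraints

$$
y\in\mathcal Y(x),\qquad 0\le r^t\le h^t,\qquad |Hr^t+\varphi^t(x,y)|\le b^t+\gamma\mathbf 1\quad\text{for every }t, \tag{1}
$$

where $\varphi^t$ is affine. With a linear cost $\psi$, the trilevel problem is

$$
v(\gamma)=\inf_{x\in\mathcal X}\ G(x)+\sup_{h\in\Omega}\ \inf_{(r,y)\text{ satisfying (1)}}\ \Big(\psi(y)+\sum_t (c^t)^\top r^t\Big). \tag{2}
$$

It is weakly connected in the sense of [KLR23]. In its *multistage version*, $y=(y^1,\dots,y^T)$, and $(r^t,y^t)$ may depend only on $h^1,\dots,h^t$.

Let $\Omega_t$ lie in a box with side lengths $\Delta_i^t$. Choose $U,p>0$ with $\sum_i\Delta_i^t\le U$ and $\|c^t\|_\infty\le p$ for all $t$. Let $H_t$ be the matrix $H$ with the additional row $(c^t)^\top/p$. Throughout, $0<\varepsilon\le1/2$.

**Assumption 1.** The entries of $H$ lie in $[-1,1]$. The number $\omega\ge1$ satisfies
$$\mathbb E\|H_t\xi\|_\infty\le\omega\sqrt U$$
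for every $t$, where the $\xi_i$ are independent centered Gaussians with variances $\Delta_i^t$.

If $H_t$ has $m$ rows, the Gaussian maximal inequality allows $\omega=\sqrt{2\ln(2m)}$. We will see that $\omega=5$ works for every DC grid.

For the next two lemmas we fix a period and write $\Delta_i=\Delta_i^t$. Define

$$
F_t=\{(H_t^\top\lambda)_+:\|\lambda\|_1\le1\},\qquad \|z\|_t=\max_{f\in F_t}|f^\top z|,
$$

where the positive part is taken componentwise. Scenarios that are close in this seminorm can imitate each other.

**Lemma 1.** *Let $s,h\ge0$ and $\|s-h\|_t\le\gamma$. For every $0\le r\le s$ there is $0\le r'\le h$ with $\|H_t(r-r')\|_\infty\le\gamma$.*

*Proof.* By the minimax theorem,

$$
\min_{0\le r'\le h}\|H_t(r-r')\|_\infty
=\max_{\|\lambda\|_1\le1}\big(\lambda^\top H_tr-(H_t^\top\lambda)_+^\top h\big)
\le\max_{f\in F_t}f^\top(s-h)\le\gamma.\qquad\square
$$

The next lemma combines Gaussian comparison with the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [PT86]. We include the standard proof by Gaussian shifts, see [LT91, Chapter 3].

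**Lemma 2.** *Under Assumption 1, a subset of $\Omega_t$ whose pairwise $\|\cdot\|_t$-distances exceed $\varepsilon U$ has at most $2\exp(8\omega^2/\varepsilon^2)$ elements.*

*Proof.* Discard the coordinates with $\Delta_i=0$, and put $w=\omega\sqrt U$. Taking positive parts is a contraction in each coordinate. Hence the Sudakov–Fernique inequality gives

$$\mathbb E\max_{f\in F_t}f^\top\xi\le\mathbb E\|H_t\xi\|_\infty\le w.$$

Since $0\in F_t$ and $\xi$ is symmetric, $\mathbb E\|\xi\|_t\le2w$. Thus the symmetric set $A=\{z:\|z\|_t\le4w\}$ has probability at least $1/2$. For every vector $z$, symmetry and Jensen's inequality give

$$
\mathbb P(\xi\in z+A)
=e^{-\sum_i z_i^2/(2\Delta_i)}\ \mathbb E\big[\mathbf 1_A(\xi)\,e^{-\sum_i z_i\xi_i/\Delta_i}\big]
\ge\tfrac12e^{-\sum_i z_i^2/(2\Delta_i)}.
$$

Let $\bar h$ be the center of the box and $\alpha=8w/(\varepsilon U)$. As $s$ ranges over the given subset, the sets $\alpha(s-\bar h)+A$ are disjoint. Moreover, $\sum_i(s_i-\bar h_i)^2/\Delta_i\le U/4$. Each of these sets therefore has probability at least $\frac12e^{-\alpha^2U/8}=\frac12e^{-8\omega^2/\varepsilon^2}$. $\square$

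We call $S_t\subseteq\Omega_t$ a *$\gamma$-net* if every point of $\Omega_t$ is within $\|\cdot\|_t$-distance $\gamma$ of $S_t$. For finite nets and $S=S_1\times\dots\times S_T$, consider the single-level MIP

$$
\begin{aligned}
\min\quad&G(x)+\theta\\
\text{s.t.}\quad&\theta\ge\psi(y_s)+\textstyle\sum_t(c^t)^\top r_s^t&&\text{for every }s\in S,\\
&(r_s,y_s)\text{ satisfies (1) with }h=s,\ \gamma=0&&\text{for every }s\in S,\\
&x\in\mathcal X.
\end{aligned}\tag{3}
$$

In the multistage version, scenarios that agree up to period $t$ share their variables up to period $t$.

**Theorem 1.** *Under Assumption 1 there are $\varepsilon U$-nets with $|S_t|\le2\exp(8\omega^2/\varepsilon^2)$. For any finite $\gamma$-nets, the value $v_S$ of (3) satisfies*

$$v(\gamma)-p\gamma T\le v_S\le v(0).$$

*More precisely, a feasible solution of (3) with objective value $V$ yields, for its decision $x$ and every $h\in\Omega$, an adjustment with margin $\gamma$ and total cost at most $V+p\gamma T$. The same holds for the multistage version.*

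*Proof.* A maximal subset of $\Omega_t$ with pairwise distances above $\varepsilon U$ is a net, and Lemma 2 bounds its size. Since $S\subseteq\Omega$, we have $v_S\le v(0)$.

Given $h$, let $s^t\in S_t$ be a nearest point to $h^t$. Use $y_s$ unchanged, and replace each $r_s^t$ by the vector from Lemma 1. Every row of $Hr^t$ changes by at most $\gamma$, and the cost of each period changes by at most $p\gamma$. These choices are made period by period, so they use no information about the future. $\square$

Thus every decision except $r$ comes from a prepared list. Even the general estimate for $\omega$ gives only $2(2m)^{16/\varepsilon^2}$ scenarios per period. The nets can also be computed. We use Maurey's sampling argument and the iteration behind the weak regularity lemma [FK99].

**Theorem 2.** *Suppose that Assumption 1 holds, the data are rational, and $\Omega_t$ is a polytope given by linear constraints. Then an $\varepsilon U$-net of size $2^{O(\omega^2/\varepsilon^2)}$ can be computed in time $2^{O(\omega^2/\varepsilon^6)}$ times a polynomial in the input size.*

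*Proof.* Discard the coordinates with $\Delta_i=0$. Put $\eta=\varepsilon/5$ and $k=\lceil\eta^{-2}\rceil$, and use the inner product $\langle f,g\rangle=U^{-1}\sum_i\Delta_if_ig_i$. Let $h^-$ be the lower corner of the box and $z(h)_i=(h_i-h_i^-)/\Delta_i$. The rows of $H_t$, the elements of $F_t$, the vectors $z(h)$ and their differences $z(s)-z(h)$ all have norm at most one. Also, $f^\top(s-h)=U\langle f,z(s)-z(h)\rangle$.

Greedily select a maximal set $R$ of rows of $H_t$ with pairwise distances above $\eta$. Sudakov's minoration [LT91, Chapter 3] gives $|R|\le2^{O(\omega^2/\eta^2)}$. Every point of $\operatorname{conv}(\pm R)$ is within $\eta$ of an average of $k$ elements of $\pm R$, because independent sampling has mean squared error at most $1/k$. Let $N\subseteq F_t$ consist of the positive parts of these averages. Then $|N|\le2^{O(\omega^2/\eta^4)}$, and every element of $F_t$ is within $2\eta$ of $N$.

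Fix $h\in\Omega_t$ and start with $z'=0$. While some $f\in\pm N$ satisfies $\langle f,z(h)-z'\rangle>\eta$, add $\eta f$ to $z'$. Each step decreases $\|z(h)-z'\|^2$ by more than $\eta^2$, so there are at most $k$ steps. Hence the final vector belongs to an explicit list of at most $(2|N|+1)^k$ candidates.

For every candidate $z'$, solve the linear system

$$s\in\Omega_t,\qquad|\langle f,z(s)-z'\rangle|\le\eta\quad\text{for every }f\in N,$$

and keep one solution if it is feasible. In the distance $\max_{f\in N}|\langle f,z(s)-z(h)\rangle|$, every $h\in\Omega_t$ is within $2\eta$ of a kept point. Thin the kept points greedily until their pairwise distances exceed $\eta$. Every $h$ is then within $3\eta$ of a remaining point $s$, and therefore $\|s-h\|_t\le5\eta U$. Since $N\subseteq F_t$, Lemma 2 with $\eta$ in place of $\varepsilon$ bounds the number of remaining points. $\square$

## 3. Application to smart converters in power networks

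Consider a connected grid with buses $\mathcal B$, lines $\mathcal L$ and positive susceptances. The root bus trades any imbalance on the intra-day market. Under the DC approximation, nodal injections $q$ cause line flows $\Phi q$, where $\Phi$ is the matrix of power transfer distribution factors.

The model of [KLR23, Section 3] has the following parts.

1. The first level $x$ is the day-ahead schedule.
2. Renewable $i$, located at bus $v_i$, has capacity $h_i^t$. Its converter selects an output $r_i^t\in[0,h_i^t]$, measured from its minimum output.
3. The regulation $u^t$ of the conventional generators lies in a polytope $\mathcal U^t(x)$.
4. Each storage has a state of charge and binary charging and discharging modes, with minimum and maximum powers. We also allow conversion losses.
5. The absolute line flows are bounded by $b^t$.

After eliminating angles, flows and the market exchange, this is problem (2). Column $i$ of $H$ is column $v_i$ of $\Phi$, and $c_i^t$ is the unit cost of renewable $i$ minus the market price.

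A convex cost with different slopes below and above the forecast is handled by splitting the renewable into two units at the same bus. This preserves $U$ and the compactness of $\Omega_t$, so Theorem 1 applies. It may destroy convexity of $\Omega_t$, in which case the linear systems in the proof of Theorem 2 become mixed-integer systems.

The following lemma verifies Assumption 1 for all grids at once.

**Lemma 3.** *The entries of $\Phi$ lie in $[-1,1]$. If independent centered random injections with total variance $\sigma^2$ are placed at arbitrary buses, their nodal sum $q$ satisfies $\mathbb E\|\Phi q\|_\infty\le4\sigma$.*

*Proof.* Choose a spanning tree $\mathcal T$ with probability proportional to the product of its susceptances. Let $\Phi_{\mathcal T}q$ be the flow that routes $q$ to the root along $\mathcal T$. Kirchhoff's theorem states that $\Phi=\mathbb E_{\mathcal T}\Phi_{\mathcal T}$, see [LP16, Chapter 4]. This proves the first claim.

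Fix $\mathcal T$ and order the injections by a depth-first traversal from the root. Every subtree corresponds to an interval in this order. Hence $\|\Phi_{\mathcal T}q\|_\infty$ is at most twice the largest absolute partial sum. By Doob's $L^2$ inequality, that largest partial sum has expectation at most $2\sigma$. Averaging over $\mathcal T$ and using convexity of the norm proves the second claim. $\square$

**Corollary 1.** *On every connected DC grid, the conclusions of Theorem 1 hold with margin $\varepsilon U$ and at most $2\exp(200/\varepsilon^2)$ scenarios per period. If the renewable costs are linear and the sets $\Omega_t$ are polytopes, with rational data, then suitable lists of size $2^{O(1/\varepsilon^2)}$ can be computed in polynomial time for fixed $\varepsilon$.*

*Proof.* Lemma 3 gives $\mathbb E\|H\xi\|_\infty\le4\sqrt U$, and the cost row adds at most $\sqrt U$. Apply Theorems 1 and 2 with $\omega=5$. $\square$

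The lists do not depend on the storages, conventional generators, demands or line limits. If no overload is acceptable, one solves (3) with limits reduced by $\varepsilon U$. Any feasible solution then yields adjustments that respect the true limits. An optimal one has worst-case cost at most $v(-\varepsilon U)+p\varepsilon UT$.

**Remark 1.** One fixed choice of the modes cannot give such a result. Consider a path from the root to bus 1 to bus 2, with line limits 0 and 1, and two periods. Each of the two buses has a lossless storage with powers in $[0,1]$ and capacity 2. Its initial charge is 1, and its final charge must be at least 1. In the first period, both buses have demand 2, and $h\in[0,4]^2$ satisfies $h_1+h_2\ge4$. In the second period there is no demand and no renewable power.

This instance is feasible. Curtail to outputs $2-a$ and $2+a$ with $|a|\le2$. Send $a/2$ from bus 2 to bus 1, balance both buses by their storages, and restore the charges in the second period.

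Now fix the modes and allow a margin $\gamma<1/3$. Scenario $(0,4)$ forces storage 1 to discharge at least $1-2\gamma$, and scenario $(4,0)$ forces storage 2 to discharge. Both must therefore be in charging mode in the second period. After $(0,4)$, storage 1 can then receive only $\gamma<1-2\gamma$, so the instance is infeasible.

A positive gap remains if overloads are penalized instead of forbidden. In particular, the exchange of the maximum with the binary minimum in the proof of Theorem 2 of [KLR23] (version of February 2023) is not an equality in general. The inequality they use for their upper bound is unaffected.

**Remark 2.** For small uncertainty budgets, the margin can be related to the largest total deviation instead of $U$. Suppose that $\|h-h^0\|_1\le\Gamma$ on $\Omega_t$. Then there is an $\varepsilon\Gamma$-net with at most $(2n+1)^k$ points, where $k=\lceil1600/\varepsilon^2\rceil$.

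To see this, write $h-h^0$ as the mean of a random vector in $\{0,\pm\Gamma e_1,\dots,\pm\Gamma e_n\}$, and average $k$ samples. Symmetrization and the Rademacher contraction inequality [LT91, Theorem 4.12] each cost a factor 2. By Lemma 3 and the estimate for the cost row, the expected error in $\|\cdot\|_t$ is at most $20\Gamma/\sqrt k\le\varepsilon\Gamma/2$. Thus $(2n+1)^k$ balls of this radius cover $\Omega_t$. Select one point of $\Omega_t$ from each ball that meets it.

## 4. Long horizons and multistage operation

Program (3) grows exponentially with $T$. We remove this growth by planning on overlapping windows. Overlapping windows are familiar from continuous optimal control, see [XA18]. Here the plans contain integer decisions and cannot be averaged. Instead, we move the storages from one plan to the next in small random groups.

Let $P_j$ be the length of an interval containing all possible power outputs of storage $j$. In this section, $U$ is chosen large enough that $\sum_jP_j\le U$ as well. Let $\rho$ bound the difference in the cost of one period between any two adjustments that satisfy the device constraints for the same $x$ and $h$.

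**Assumption 2.** Only the states of charge couple different periods. For each storage and any two feasible schedules on $\tau$ consecutive periods, some feasible schedule leads from the initial state of the first to the final state of the second. We call this change *causal* if its decision in period $t$ depends only on the two schedules up to $t$.

The assumption holds in the following two cases, with constant device parameters, energy range $E$ and periods of unit length.

- *No minimum power, with or without losses.* Suppose that the charge can change by any amount in $[-a,b]$ per period, where $a,b>0$. In every period, move as close as possible to the current state of the second schedule. Until the states meet, their order is preserved and the storage moves at full speed. They meet within $\tau=\lceil E/\min\{a,b\}\rceil$ periods and agree afterwards. This change is causal.
- *Lossless operation with powers in $\{0\}\cup\pm[a,b]$, where $0<a<b$ and $E\ge a+b$.* The charge can be raised by any $d\le b-a$ that fits, by charging $a+d$ and discharging $a$. Discharge first if the charge is at least $a$, and charge first otherwise. Lowering it is symmetric. Hence $\tau=2\lceil E/(b-a)\rceil$ works.

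Set
$$m=\lceil1/\varepsilon\rceil,\qquad L=m\tau,\qquad W=2mL.$$
Partition the horizon into *blocks* with lengths in $[W,2W)$, using a single block if $T<W$. At each boundary between blocks, form a *bridge* from the $L$ periods on either side. Blocks and bridges are called *windows*.

Take the nets $S_t$ from Corollary 1. For a window $I$ and a scenario $s\in\prod_{t\in I}S_t$, a *plan* is a copy of the third-level variables on $I$ that satisfies all constraints for $x$ and $s$ with margin zero. Its initial states of charge are free within their bounds, except in the first block. Our MIP is

$$
\begin{aligned}
\min\quad&G(x)+\sum_{\text{blocks }I}\theta_I\\
\text{s.t.}\quad&(r_{I,s},y_{I,s})\text{ is a plan}&&\text{for every window }I\text{ and every }s,\\
&\theta_I\ge\text{cost of }(r_{I,s},y_{I,s})&&\text{for every block }I\text{ and every }s,\\
&x\in\mathcal X.
\end{aligned}\tag{4}
$$

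In the multistage version, the plans of a window share their initial states, and they share their variables as long as their scenarios agree. Each period lies in at most two windows. Thus (4) contains at most $2^{O(\tau/\varepsilon^4)}$ copies of each period of the deterministic model.

**Theorem 3.** *Suppose that Assumption 2 holds, $\sum_jP_j\le U$, and*
$$\max_jP_j\le\frac{\varepsilon^2U}{4\ln(6\tau/\varepsilon)}.$$
*Then the value of (4) is at most $v(0)$. A feasible solution with objective value $V$ yields, for its decision $x$ and every $h\in\Omega$, an adjustment that satisfies all device constraints, exceeds line limits by at most $4\varepsilon U$, and has total cost at most*
$$V+\varepsilon(\rho+pU)T.$$
*The same holds for the multistage version if the changes in Assumption 2 are causal and $\max_jP_j\le c_0\varepsilon^6U/\tau$, where $c_0>0$ is an absolute constant.*

*Proof.* **The MIP is a relaxation.** Fix $x$ and adjustments for all scenarios in $S$, each with margin zero and total cost at most $V'$.

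For a block $I$ and a scenario on $I$, choose the extension in $S$ whose adjustment has the least cost on $I$. Use the restriction of this adjustment as the plan. Let $\theta_I$ be the largest cost of these plans. Since the blocks are disjoint and $S$ is a product, the maximizing scenarios concatenate to some $s^*\in S$. The adjustment for $s^*$ costs at least $\theta_I$ on every block $I$. Hence $G(x)+\sum_I\theta_I\le V'$. For the bridges, use arbitrary extensions.

In the multistage version, construct $s^*$ block by block. The plans of a block are the decisions of the given policy after the part of $s^*$ already constructed. Extend $s^*$ by a scenario that maximizes the cost on this block. Then $G(x)+\sum_I\theta_I$ is the total cost at $s^*$. For each bridge, use the policy after the preceding part of $s^*$.

**Changing plans.** Now take a feasible solution of (4) and a scenario $s\in S$. We follow the block plans, except on the bridges. In the first half of a bridge we change to the bridge plan. In the second half we change to the plan of the next block.

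Consider one such change, from plan $A$ to plan $B$. Divide its $L$ periods into $m$ slots of length $\tau$. Assign each storage $j$ independently and uniformly to a slot $g_j\in\{1,\dots,m\}$. It follows $A$ before this slot, changes schedules during the slot, and follows $B$ afterwards. All storage constraints are satisfied.

In slot $\ell$, put $\lambda=(\ell-1)/m$. For the renewables and conventional generators, use the convex combination $(1-\lambda)A+\lambda B$. This is feasible for these devices, since both plans belong to the same $x$ and $s^t$.

The same convex combination of all injections satisfies the line limits. The actual output $z_j$ of storage $j$ differs from its value in that combination by

$$
(\mathbf 1_{\{g_j<\ell\}}-\lambda)(z_j^B-z_j^A)+\mathbf 1_{\{g_j=\ell\}}(z_j-z_j^A).
$$

Let $\Phi_j$ be the column of $\Phi$ at the bus of storage $j$. The overload in this period is at most

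$$
D=\Big\|\sum_j(\mathbf 1_{\{g_j<\ell\}}-\lambda)(z_j^B-z_j^A)\Phi_j\Big\|_\infty+\sum_jP_j\mathbf 1_{\{g_j=\ell\}}.
$$

Put $\sigma^2=\sum_jP_j^2\le U\max_jP_j$. Lemma 3 gives $\mathbb ED\le2\sigma+\varepsilon U$. Changing $g_j$ changes $D$ by at most $2P_j$, so McDiarmid's inequality gives

$$\mathbb P(D>\mathbb ED+\varepsilon U)\le\exp\big(-\varepsilon^2U^2/(2\sigma^2)\big).$$

Suppose that $\max_jP_j\le\varepsilon^2U/(4\ln(3Q))$ for some $Q\ge1$. Then $2\sigma\le\varepsilon U$, and the last probability is less than $1/Q$. Consequently, one assignment achieves $D\le3\varepsilon U$ for any $Q$ prescribed pairs of a period and a scenario.

In the trilevel problem the assignment may depend on $s$. Thus $Q=L\le2\tau/\varepsilon$ suffices.

In the multistage problem we fix the assignment in advance, for all scenarios on the two windows involved. These windows cover at most $3W$ periods. Hence we may take $Q=L\max_t|S_t|^{3W}$, which gives $\ln(3Q)=O(\tau/\varepsilon^4)$. The stated bound on $P_j$ therefore suffices. Since the plans and the changes of schedule use no foresight, neither does the resulting policy.

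**Cost and unlisted scenarios.** The bridges contain at most $2LT/W\le\varepsilon T$ periods. Outside them we follow the block plans exactly. The total cost for $s\in S$ is therefore at most $V+\varepsilon\rho T$. Finally, we pass from $S$ to $\Omega$ as in the proof of Theorem 1. This adds $\varepsilon U$ to the margin and $p\varepsilon UT$ to the cost. $\square$

## 5. The number of scenarios

We now consider feasibility in a single period. Fix the grid, the renewables and $\Omega$. An *environment* consists of line limits and a nonempty compact set $Y\subseteq\mathbb R^{\mathcal B}$ of possible injections of all other devices, net of demand.

A list $S\subseteq\Omega$ is *$\varepsilon$-sufficient* for a class of environments if, in each of them, feasibility of all scenarios in $S$ implies feasibility of all scenarios in $\Omega$ with margin $\varepsilon U$. Corollary 1 gives a list of size $2^{O(1/\varepsilon^2)}$ that is $\varepsilon$-sufficient for all environments.

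### 5.1. Integer adjustments

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, there is a grid with*
$$\Omega=\Big\{h\in[0,1]^n:\sum_ih_i\ge n/2\Big\},\qquad U=n,$$
*that has the following property. Every list that is $\varepsilon$-sufficient for all environments formed by fixed demands and on/off storages has at least*
$$\exp\Big(\frac{c}{\varepsilon^2\ln^{12}(1/\varepsilon)}\Big)$$
*elements.*

The set $\Omega$ has the budget form used in [KLR23]. An on/off storage is either idle or operates at one fixed power, which is a special case of their storage model. The first step of the proof is related to lower bounds for zonoids [BLM89] and shallow neural networks [SX24].

*Proof.* **Separated scenarios.** Let $n=2M$ and $d=\lceil16\ln n\rceil$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_n\in\{\pm d^{-1/2}\}^d$ with $|u_i^\top u_j|\le1/2$ for $i\ne j$. For a standard Gaussian vector $g\in\mathbb R^d$ and $z\in\mathbb R^n$, put

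$$X_z=\sum_iz_i(g^\top u_i)_+.$$

We have $\mathbb E[(g^\top u_i)_+(g^\top u_j)_+]=\kappa(u_i^\top u_j)$, where

$$\kappa(a)=\frac{\sqrt{1-a^2}+a(\pi-\arccos a)}{2\pi}$$

is the arc-cosine kernel [CS09]. Since $\kappa''(a)=1/(2\pi\sqrt{1-a^2})$, all its Taylor coefficients $\kappa_k$ are nonnegative. For even $k=2l+2$,

$$\kappa_k=\frac{\binom{2l}{l}4^{-l}}{2\pi(2l+1)(2l+2)}\ge\frac1{2\pi k^3}.$$

Each matrix $((u_i^\top u_j)^k)_{i,j}$ is positive semidefinite. Let $k$ be the least even integer with $2^k\ge2n$. For this $k$, diagonal dominance shows that the smallest eigenvalue is at least $1/2$. Thus

$$\mathbb EX_z^2\ge\frac{\|z\|_2^2}{4\pi k^3}. \tag{5}$$

Consider the $2^M$ binary vectors $h$ with $h_{2i-1}+h_{2i}=1$ for all $i$. For uniformly random such $h$, the variable $X_{h-\mathbf 1/2}$ is a sum of $M$ terms with independent random signs. Each term has fourth moment at most $3/2$. The fourth moment of the sum, averaged over $h$, is therefore at most $\frac92M^2$. So at least half of these vectors satisfy $\|X_{h-\mathbf 1/2}\|_{L^4}\le2\sqrt M$.

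A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. A greedy choice thus gives a family $\mathcal C\subseteq\Omega$ of at least $\frac12e^{M/8}$ such vectors, any two of which differ in at least $M/4$ pairs. For distinct $h,h'\in\mathcal C$, inequality (5) and Hölder's inequality yield

$$
\mathbb E|X_{h-h'}|\ge\frac{\|X_{h-h'}\|_{L^2}^3}{\|X_{h-h'}\|_{L^4}^2}
\ge\Lambda:=\frac{\sqrt M}{16(8\pi k^3)^{3/2}}. \tag{6}
$$

Set $\gamma=\Lambda/(17d^{3/2})$, and note that $\gamma\le n$.

**The grid.** There are $2d$ *hubs* $(j,\pm)$, each joined to the root with susceptance $\beta=2(n+1)$. Renewable $i$ has its own bus, joined with susceptance $1/d$ to each hub $(j,\operatorname{sign}u_{ij})$. One *central bus* is joined to all hubs with susceptance $1/(2d)$.

Let $A$ be the matrix of susceptances between hubs and renewable buses, and put $Z(h)=\{Ar:0\le r\le h\}$. Suppose that $s\in\Omega$ and $h\in\mathcal C$ satisfy

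$$Z(s)\subseteq Z(h)+[-2\gamma,2\gamma]^{2d}. \tag{7}$$

Comparing support functions in the direction with entries $\pm\sqrt d\,g_j$ gives $X_{s-h}\le4\gamma\sqrt d\,\|g\|_1$. Also $\mathbb EX_{s-h}\ge0$, because $\sum_is_i\ge\sum_ih_i$. Hence

$$\mathbb E|X_{s-h}|\le2\,\mathbb E(X_{s-h})_+\le8\gamma d^{3/2}<\Lambda/2.$$

By (6), each $s$ satisfies (7) for at most one $h\in\mathcal C$.

Let $S=\{s_1,\dots,s_K\}$ with $K<|\mathcal C|$. Then there are $h\in\mathcal C$ and points $z^\ell\in Z(s_\ell)$ whose $\ell_\infty$-distances from $Z(h)$ all exceed $2\gamma$.

**The environment.** Put $C_1=(K+4)n$ and $C_2=(K+2)C_1$. Every hub $w$ has demand $C_1$. For each $\ell=1,\dots,K$, it has a storage that discharges either zero or
$$2^\ell C_2+C_1-z_w^\ell.$$
For each $\ell$, the central bus has a storage that charges either zero or $2d\cdot2^\ell C_2$. The lines to the root have limit zero. All other limits are too large to be reached.

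Suppose that the storages in $I_w$ operate at hub $w$ and those in $I$ operate at the central bus. Define

$$
e_w=(Ar)_w+\sum_{\ell\in I_w}(2^\ell C_2+C_1-z_w^\ell)-\sum_{\ell\in I}2^\ell C_2-C_1.
$$

If $e=0$, the power flow equations hold with all hub angles equal to the root angle zero. Thus $s_\ell$ is feasible, by taking $I_w=I=\{\ell\}$ and $Ar=z^\ell$.

Conversely, suppose that $h$ is feasible with margin $\gamma$. Then all hub angles have absolute value at most $\gamma/\beta$. The angle of a renewable bus or the central bus is its injection plus a weighted average of hub angles. The balance at hub $w$ therefore gives

$$|e_w|\le\gamma+2(n+1)\gamma/\beta=2\gamma.$$

All entries of $Ar$ and $z^\ell$ lie in $[0,n]$. By the choice of $C_2$, the multiples of $C_2$ in $e_w$ must cancel, so $I_w=I$ for every $w$. It follows that $\big||I|-1\big|\,C_1\le(K+3)n$, so $I=\{\ell\}$ for some $\ell$. But then $\|Ar-z^\ell\|_\infty\le2\gamma$, a contradiction.

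Thus a $(\gamma/n)$-sufficient list has at least $\frac12e^{M/8}$ elements. Since $\gamma/n=\Theta(M^{-1/2}\ln^{-6}M)$, choosing the largest $M$ with $\gamma/n\ge\varepsilon$ completes the proof. $\square$

### 5.2. Convex adjustments

We use the following case of a theorem of Jiang, Munagala and Wang [JMW20, Theorem 1]. Suppose that voters weakly rank finitely many candidates and judge a committee by its best member. For every $k$ there is a committee of at most $k$ candidates such that no single candidate is strictly preferred to it by more than a fraction $32/k$ of the voters. By rational approximation, this also holds for a probability distribution over rankings.

**Theorem 5.** *For every connected DC grid and every nonempty compact $\Omega$, there is a list of size $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ that is $\varepsilon$-sufficient for all environments with convex $Y$.*

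*Proof.* We may assume $\sum_i\Delta_i>0$. Start a random walk at bus $v_i$ with probability proportional to $\Delta_i$, with transition probabilities proportional to the susceptances. It ranks the lines by the first time it visits one of their endpoints. Apply the committee theorem with $k=\lceil192/\varepsilon\rceil$. We may take the committee to be nonempty. Let $J$ be the set of its at most $2k$ endpoints.

For a function $f$ on the buses, let $\bar f(v)$ be the expected value of $f$ at the first visit to $J$ of a walk from $v$. By symmetry of the Laplacian, the row $f=\Phi_e$ is a multiple of the angle vector of a transfer between the endpoints of $e$. It is therefore harmonic at all other buses, and $|f|\le1$ by Lemma 3. Optional stopping bounds $|f(v)-\bar f(v)|$ by twice the probability of visiting an endpoint of $e$ strictly before $J$. Hence

$$\sum_i\Delta_i|f(v_i)-\bar f(v_i)|\le64U/k\le\varepsilon U/3.$$

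The same bound holds on the convex hull $\mathcal A$ of the rows of $\Phi$ and their negatives.

Partition $[-1,1]^J$ into cubes of side at most $\varepsilon/3$. For each cube that contains the restriction of some function in $\mathcal A$, select one such function $f'$. At most $\lceil6/\varepsilon\rceil^{2k}$ functions are selected. For each $f\in\mathcal A$, one of them satisfies $\sum_i\Delta_i|f(v_i)-f'(v_i)|\le\varepsilon U$.

For every selected $f'$, put into $S$ a minimizer of $\sum_if'(v_i)_+s_i$ over $s\in\Omega$. Then for all $f\in\mathcal A$ and $h\in\Omega$, some $s\in S$ satisfies

$$\sum_if(v_i)_+(s_i-h_i)\le\varepsilon U. \tag{8}$$

Suppose that all scenarios in $S$ are feasible, but $h$ is infeasible with margin $\varepsilon U$. Since $Y$ is convex, the minimax theorem gives a convex combination of the line constraints that every adjustment for $h$ violates by more than $\varepsilon U$. Write it as $f^\top q+b_0\ge0$, where $f\in\mathcal A$ and $q$ is the vector of nodal injections. Then

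$$\sum_if(v_i)_+h_i+\max_{y\in Y}f^\top y+b_0<-\varepsilon U.$$

The same expression is nonnegative when $h$ is replaced by any $s\in S$. This contradicts (8). $\square$

## 6. Conclusion

With a line margin of $\varepsilon U$ and a proportional cost error, the adversary in the smart converter problem can be restricted to $2^{O(1/\varepsilon^2)}$ scenarios per period on every DC grid. For fleets of small storages that can change schedules in bounded time, this leads to a single-level MIP whose size is linear in the horizon. With causal changes, it also approximates the multistage problem. Theorems 4 and 5 show that integer adjustments are responsible for the quadratic exponent.

Two questions remain open. Theorem 3 excludes individual large storages, which are covered only by the formulation that is exponential in $T$. Theorem 4 concerns lists that work in every environment and uses very large storages, so it does not rule out smaller formulations tailored to one instance.
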